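\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Rad}{\hat{\mathfrak{R}}}
\DeclareMathOperator{\sgm}{sgm}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\VC}{VC}

\title{\textbf{VC Dimension of the Converged Mean-Field Reconstruction of a Restricted Boltzmann Machine}\\[4pt]
\large\textsc{two hidden units compute every Boolean function}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the mean-field reconstruction of a restricted Boltzmann machine is repeated, it lowers a free energy and always converges. We ask what the limit can compute. With one hidden unit, the rounded output of a visible unit is a linear threshold function of the input. We prove that with two hidden units, and weights bounded by an absolute constant, it can be any Boolean function of all but seven of the $k$ visible units. The function need not be programmed: if small Gaussian input weights are attached to one fixed network, the truth table approaches a sequence of independent, nearly fair bits, apart from a small expected fraction of its entries. The VC dimension therefore jumps from at most $k+1$ to $\Theta(2^k)$ when the second hidden unit is added, and the Rademacher complexity of the contrastive likelihood jumps with it. On real inputs, a machine with ten units already has infinite VC dimension.
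\end{abstract}

\section{Introduction}

A restricted Boltzmann machine (RBM) is usually trained by contrastive divergence (CD), which compares each data point with a reconstruction of it \citep{Hinton2002}. In the mean-field version the reconstruction is deterministic, each unit being replaced by its conditional mean \citep{Welling2002}. \citet{Zhang2015} studied the Rademacher complexity of RBMs whose weight columns are bounded in $\ell_1$. For CD-1, that paper evaluates the partition function at the mean-field reconstruction alone. Its bound is expressed through the VC dimension of the reconstruction, which is left undetermined.

One step of reconstruction is the first step of a solver for the mean-field equations. Run to the end, the solver sends each input to one of their solutions. How complicated can this assignment be? One would expect it to be simple. The weights are symmetric and bounded, an energy decreases at every step, and there are neither cycles nor chaos.

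The known upper bounds support this expectation but do not cover the limit. After $t$ steps the VC dimension is polynomial in $t$ and the size of the network \citep{Karpinski1997,Koiran1998}. For equilibrium networks with $p$ bounded parameters and $n$ samples, \citet{Fung2024} prove a bound of order $\sqrt{p/n}$ under a contraction assumption, and raise the question of other stability mechanisms. The known lower bounds use features that a small RBM lacks. Fixed recurrent networks compute all Boolean functions by using asymmetric connections to read the digits of a real weight \citep{Siegelmann1994}, and iterated maps of an interval reach infinite VC dimension through chaos \citep{Sanford2022}. Simulations by symmetric networks use an external clock, or a counter whose size grows with the running time \citep{Sima2003}. Random networks were found to produce uniformly random Boolean functions in a limit of infinite width \citep{Mozeika2020}.

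This paper determines the complexity of the limit for $k$ visible units, $m$ hidden units and column norm at most $W$. If $m=1$ or $mW^2<16$, the VC dimension is at most $k+1$. If $m\ge2$, and both $mW^2$ and the bound on the visible bias exceed an absolute constant, it lies between $2^{k-7}$ and $2^k$ (Theorem~\ref{thm:vc}). The lower bound is attained by varying a single scalar, and also by drawing the input weights at random (Theorem~\ref{thm:main}). In particular, guaranteed convergence cannot replace contraction in generalization bounds for equilibrium networks. To our knowledge, no symmetric logistic network of fixed size was previously known to have infinite VC dimension.

Two ideas in the proof come from earlier work. Shattering by an irrational winding of a torus is used by \citet{Sontag1992} and \citet{Yarotsky2021}. There the oscillation is built into the activation function, and Yarotsky shows that feedforward logistic networks of fixed size cannot supply it. We obtain it from the discreteness of time. It is classical that the fate of an orbit passing a neutral fixed point can depend on the fractional part of its passage time \citep{Newhouse1983,Breban2003}, and the function $\Phi$ below is an approximate Fatou coordinate in the sense of parabolic bifurcation theory \citep{Shishikura2000}. We prove the required estimate directly.

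\section{Preliminaries}

We first fix the model. The logistic function $\sgm(u)=1/(1+e^{-u})$, like other scalar functions, acts on vectors coordinatewise.

\begin{definition}
An RBM has parameters $\theta=(\W,b,c)\in\R^{k\times m}\times\R^k\times\R^m$. Its log-likelihood is $F_\theta(x)-\ln Z_\theta$, where
\[
F_\theta(x)=b^\top x+\sum_{j=1}^m\ln\bigl(1+\exp(c_j+x^\top\W_{\cdot j})\bigr).
\]
We write $\Theta(k,m,B,W)$ for the set of $\theta$ with $\|b\|_1\le B$ and $\|\W_{\cdot j}\|_1\le W$ for every $j$.
\end{definition}

\begin{definition}
The mean-field reconstruction of $x\in[0,1]^k$ is
\[
T_\theta(x)=\sgm\bigl(b+\W\sgm(c+\W^\top x)\bigr)=\sgm(\nabla F_\theta(x)).
\]
The converged reconstruction and the contrastive likelihood are
\[
T^\infty_\theta(x)=\lim_{t\to\infty}T_\theta^t(x),\qquad L_\theta(x)=F_\theta(x)-F_\theta(T_\theta^\infty(x)).
\]
\end{definition}

With $T_\theta$ in place of $T_\theta^\infty$, the function $L_\theta$ is the CD-1 likelihood of \citet{Zhang2015}. The existence of the limit follows from a standard argument \citep{Absil2005}.

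\begin{remark}
The limit $T_\theta^\infty(x)$ exists for every $\theta$ and $x$.
\end{remark}
\begin{proof}
Let $H(x)=\sum_i[x_i\ln x_i+(1-x_i)\ln(1-x_i)]$ and $\mathcal E=H-F_\theta$. For $t\ge1$ the iterates $x^t$ lie in a compact box inside $(0,1)^k$, and $\nabla H(x^{t+1})=\nabla F_\theta(x^t)$. Since $F_\theta$ is convex and $\nabla^2H\succeq4I$,
\[
\mathcal E(x^t)-\mathcal E(x^{t+1})\ge2\|x^{t+1}-x^t\|_2^2,\qquad \|\nabla\mathcal E(x^t)\|_2\le C\|x^{t+1}-x^t\|_2 .
\]
Put $e_t=\mathcal E(x^t)-\lim_s\mathcal E(x^s)$. If some $e_t$ vanishes, the sequence is eventually constant. Otherwise, apply the \L ojasiewicz inequality to the analytic function $\mathcal E$ near the compact set of accumulation points. It gives $p\in(0,1)$ such that $e_t^p\le C'\|\nabla\mathcal E(x^t)\|_2$ for large $t$. Hence $\|x^{t+1}-x^t\|_2=O(e_t^{1-p}-e_{t+1}^{1-p})$, which is summable.
\end{proof}

We measure the following two classes.

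\begin{definition}
With $\theta$ ranging over $\Theta(k,m,B,W)$, let
\[
\mathcal T_\infty=\bigl\{x\mapsto\mathbf 1[T_\theta^\infty(x)_k>1/2]\bigr\},\qquad \mathcal L_\infty=\{L_\theta\}.
\]
The domain is $\{0,1\}^k$ unless stated otherwise. The VC dimension of $\mathcal T_\infty$ is the largest size of a set on which it realizes all labelings. For a sample $\mathcal S=(x^{(1)},\dots,x^{(n)})$ and independent uniform signs $\sigma_i$,
\[
\Rad_{\mathcal S}(\mathcal L_\infty)=\mathbb E_\sigma\sup_\theta\frac1n\sum_{i=1}^n\sigma_iL_\theta(x^{(i)}).
\]
\end{definition}

Reading the output at unit $k$ is no restriction, since the visible units can be permuted.

\section{Boolean Functions with Two Hidden Units}

In this section we build the machine. Every input starts the hidden state near a fixed point that is barely unstable. The state drifts away, and its last step overshoots a fixed level. A small overshoot switches on one visible unit, a large overshoot switches on two at once, and the two cases end in different equilibria. The overshoot is determined, up to a small error, by the fractional part of a very long passage time. These fractional parts become independent for different inputs.

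We begin by reducing the iteration to the plane. Fix $m\ge2$ and put
\[
M=\lfloor m/2\rfloor,\qquad \Lambda(u)=M\ln\cosh(u/\sqrt M),\qquad \psi(u)=\Lambda'(u)=\sqrt M\tanh(u/\sqrt M).
\]
The main case is $m=2$, where $\psi=\tanh$. In general $\psi$ is odd and strictly increasing, and $\tanh u\le\psi(u)\le u$ for $u\ge0$. Each derivative of $\psi$ is bounded uniformly in $M$.

\begin{remark}\label{rem:spin}
Let $J_1,\dots,J_k\in\R^2$ and $\beta_1,\dots,\beta_k\in\R$. Write $v=2x-1$, $u=\sum_iv_iJ_i$ and $s=\psi(u)\in\R^2$. There is an RBM with $m$ hidden units for which
\begin{equation}\label{eq:F}
F_\theta(x)=\mathrm{const}+\sum_i\beta_iv_i+\Lambda(u_1)+\Lambda(u_2),
\end{equation}
and $T_\theta$ replaces $v_i$ by $\tanh(\beta_i+J_i\cdot s)$. It satisfies
\[
\|\W_{\cdot j}\|_1\le\frac4{\sqrt M}\sum_i\|J_i\|_1,\qquad \|b\|_1\le2\sum_i\bigl(|\beta_i|+\|J_i\|_1\bigr).
\]
\end{remark}
\begin{proof}
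For each $l\in\{1,2\}$ take $M$ columns $\pm(4J_{il}/\sqrt M)_{i\le k}$, with alternating signs. Add a zero column if $m$ is odd. Set $c_j=-\frac12\sum_i\W_{ij}$ and $b_i=2\beta_i-\frac12\sum_j\W_{ij}$. The identity $\ln(1+e^{2p})=p+\ln(2\cosh p)$ gives \eqref{eq:F}. The update follows from $2\sgm(\partial F_\theta/\partial x_i)-1=\tanh(\partial F_\theta/\partial v_i)$. The alternating signs give the bound on $b$.
\end{proof}

The next lemma computes the overshoot. Its error is small however long the passage takes.

\begin{lemma}\label{lem:passage}
For every $C_0\ge1$ there are $r_0\in(0,1/10)$ and $C_1$ with the following property. Let $0<r\le r_0$, $0<\xi\le1$ and $D=[-r,r]\times[-\xi,\xi]$. Let $G=(G_1,G_2):D\to\R\times[-\xi,\xi]$ be a smooth odd map of $(y,z)$ whose partial derivatives of order at most $7$ are bounded by $C_0$. Suppose its Jacobian at $0$ is $\mathrm{diag}(\lambda,\nu)$, and
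\[
1<\lambda\le1+r^4,\qquad|\nu|\le\tfrac14,\qquad A:=\tfrac16\partial_y^3G_1(0)\in[\tfrac12,2].
\]
Put $\mu=\lambda(\lambda^2-1)/(2A)$, $\chi=\mu/(2\ln\lambda)$ and
\begin{equation}\label{eq:Phi}
\Phi(y)=-\frac{\ln(1+\mu/y^2)}{2\ln\lambda}-\chi\gamma\left[\ln(y^2+\mu)+\frac{\mu}{y^2+\mu}\right],
\end{equation}
where $\gamma$ is the rational function of the Taylor coefficients of $G$ given in \eqref{eq:gamma}.

Then for $0<y_0\le r$ the orbit $(y_t,z_t)$ of $(y_0,0)$ first leaves $D$ at a finite time $\tau$, and the overshoot $\vartheta=(y_\tau-r)/r^3$ satisfies
\[
0<\vartheta\le1+\Delta,\qquad\bigl|\vartheta-\bigl(\Phi(y_0)-\Phi(r)+\tau\bigr)\bigr|\le\Delta,\qquad\text{where }\Delta=C_1\bigl(r^2+|A-1|\bigr).
\]
\end{lemma}

\begin{proof}
Implied constants depend only on $C_0$, and $r_0$ is small in terms of $C_0$.

\emph{Step 1: eliminating $z$.} Since $G$ is odd, it has no Taylor terms of even degree. At points of $D$ with $y>0$ and $|z|\le3C_0y^3$ we therefore have
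\begin{align*}
G_1(y,z)&=\lambda y+Ay^3+A_1y^2z+A_2y^5+O(y^7),\\
G_2(y,z)&=\nu z+A_3y^3+O(y^5),
\end{align*}
where $A_1,A_2,A_3$ are Taylor coefficients. At such points $G_1\ge y+y^3/4$. Also $|z|\le y$, so the third-order Taylor bound gives
\[
|G_2|\le\tfrac14|z|+\tfrac43C_0y^3\le3C_0G_1^3 .
\]
By induction, $|z_t|\le3C_0y_t^3$ and $y_t$ increases until it exceeds $r$. This happens at a finite time $\tau$, and $|z_t|\le\xi$ for all $t\le\tau$.

Let $\zeta=A_3/(\lambda^3-\nu)$ and $e_t=z_t-\zeta y_t^3$. Then $e_0=O(y_0^3)$ and $e_{t+1}=\nu e_t+O(y_t^5)$. As $y_t$ increases, $e_t=O(4^{-t}y_t^3+y_t^5)$. Thus for $t<\tau$,
\begin{equation}\label{eq:y}
y_{t+1}=\lambda y_t+Ay_t^3+(A_2+A_1\zeta)y_t^5+O(y_t^7+4^{-t}y_t^5).
\end{equation}

\emph{Step 2: comparison with a M\"obius map.} Define
\begin{equation}\label{eq:gamma}
\kappa=\frac{2A}{\lambda},\qquad\gamma=\frac{2\lambda(A_2+A_1\zeta)-3A^2}{\kappa}.
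\end{equation}
Then $\kappa\mu=\lambda^2-1$, $\mu=O(r^4)$, $\gamma=O(1)$ and $\chi=(1+O(r^4))/(2A)$. Write $q=y_t^2$, $q'=y_{t+1}^2$ and $q^*=\lambda^2q/(1-\kappa q)$. Squaring \eqref{eq:y} gives
\begin{equation}\label{eq:q}
q'=q^*+\kappa\gamma q^3+O(q^4+4^{-t}q^3).
\end{equation}
Since $q^*-q=\kappa q(q+\mu)/(1-\kappa q)$, both $q^*-q$ and $q'-q$ have the form
\begin{equation}\label{eq:step}
\kappa q(q+\mu)\bigl(1+O(q)\bigr).
\end{equation}

We have $\Phi(y_t)=\Phi_0(q)-\chi\gamma\Psi(q)$, where $\Phi_0(q)=-\ln(1+\mu/q)/(2\ln\lambda)$ and $\Psi(q)=\ln(q+\mu)+\mu/(q+\mu)$. The derivatives are
\[
\Phi_0'(q)=\frac{\chi}{q(q+\mu)},\qquad\Psi'(q)=\frac{q}{(q+\mu)^2}.
\]
By \eqref{eq:step}, each varies by a factor $1+O(q+\mu)$ on the interval spanned by $q,q^*,q'$. The identity $1+\mu/q^*=(1+\mu/q)/\lambda^2$ gives $\Phi_0(q^*)=\Phi_0(q)+1$. So the mean value theorem, with \eqref{eq:q} and \eqref{eq:step}, yields
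\begin{align*}
\Phi_0(q')-\Phi_0(q)&=1+\chi\gamma\,\frac{\kappa q^2}{q+\mu}+O(q^2+4^{-t}q),\\
\Psi(q')-\Psi(q)&=\frac{\kappa q^2}{q+\mu}+O(q^2).
\end{align*}
Hence $\Phi(y_{t+1})-\Phi(y_t)=1+O(q^2+4^{-t}q)$. By \eqref{eq:step}, $q^2=O(q'-q)$, so the first error term telescopes. The second is at most $4^{-t}r^2$. Summing over $t<\tau$,
\begin{equation}\label{eq:sum}
\Phi(y_\tau)=\Phi(y_0)+\tau+O(r^2).
\end{equation}

\emph{Step 3: the last step.} From $y_{\tau-1}\le r$ and \eqref{eq:y} we get $0<\vartheta\le A+O(r^2)$. On $[r,y_\tau]$ the derivative formulas give $\Phi'(y)=(1+O(r^2))/(Ar^3)$. Thus $\Phi(y_\tau)-\Phi(r)=\vartheta/A+O(r^2)$. Together with \eqref{eq:sum}, this proves the lemma.
\end{proof}

We now specify the weights. A \emph{pair} with weight $J\in\R^2$ and threshold $\beta>0$ consists of two visible units with weights $J$ and $-J$, both with bias $-\beta$. If both units start at the same value, they contribute nothing to $u$ at time $0$. After an update from hidden state $s$, they contribute $Jg_\beta(J\cdot s)$, where
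\begin{equation}\label{eq:g}
g_\beta(p)=\tanh(p-\beta)+\tanh(p+\beta)=\frac{2\sinh2p}{\cosh2p+\cosh2\beta}.
\end{equation}
Note that $g_\beta'(0)=2\sech^2\beta$. For $|p|\le\beta$, the function $g_\beta$ and its first seven derivatives are $O(e^{-2(\beta-|p|)})$. For $|p|\ge\beta$, we have $g_\beta(p)=2\operatorname{sign}p+O(e^{-2(|p|-\beta)})$.

\begin{definition}\label{def:machine}
Fix $\eta\in(0,1/10)$. For $r\in(0,1/10)$ and large $K$, put
\[
a=r+\eta r^3,\qquad a'=r+\tfrac12r^3,\qquad\xi=\tfrac1{12}\eta r^3 .
\]
Choose $K'\in(K/2,K)$ such that
\begin{equation}\label{eq:balance}
K'\sech^2(K'a')=K\sech^2(Ka),
\end{equation}
and define positive numbers $\rho,\alpha,\beta_*$ by
\[
\rho=2K^2\sech^2(Ka)+2K'^2\sech^2(K'a'),\qquad\alpha^2=\frac94+\frac1{2M},\qquad\cosh2\beta_*=4\alpha^2-1 .
\]
For $d\ge1$ and $w\in\R^{d+1}$, let $\theta(w)$ be the machine of Remark~\ref{rem:spin} with the following $k=d+7$ visible units. For $i\le d+1$, take $J_i=(w_i,0)$ and $\beta_i=0$. The other six units form three pairs:
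\[
\begin{array}{l|ccc}
\text{weight}&(\alpha\sqrt{1-\rho},\,0)&P=(K,\,3K)&Q=(K',\,-3K)\\ \hline
\text{threshold}&\beta_*&Ka&K'a'
\end{array}
\]
The output unit $k$ is the one with weight $+Q$. An input $x\in[0,1]^d$ is presented as $\bar x=(x,0,\dots,0)$.
\end{definition}

For large $K$, the number $K'$ exists by the intermediate value theorem, because $a'/2<a<a'$. Also $\rho\to0$ as $K\to\infty$. The three pairs do not depend on $d$ or $w$.

The hidden state $s=(y,z)$ starts at
\[
s_0=\bigl(\psi(\ell_x(w)),0\bigr),\qquad\ell_x(w)=\sum_{i\le d}(2x_i-1)w_i-w_{d+1}.
\]
It evolves under the odd map $G=\psi\circ U$, where $U(s)=\Gamma(s)+(V(y),0)$ and
\begin{align*}
\Gamma(s)&=P\,g_{Ka}(P\cdot s)+Q\,g_{K'a'}(Q\cdot s),\\
V(y)&=\alpha\sqrt{1-\rho}\;g_{\beta_*}\bigl(\alpha\sqrt{1-\rho}\,y\bigr)+\sum_iw_i\tanh(w_iy).
\end{align*}
The last sum is the feedback through the input units, which are updated like all the others. We will use two intervals and two regions:
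\begin{align*}
I_1&=[3\eta,\ \tfrac12-2\eta],&R_1&=\{(y,z):z\ge\max(|y|,\tfrac12)\},\\
I_2&=[\tfrac12+2\eta,\ 1-3\eta],&R_2&=\{(y,z):y\ge\tfrac12,\ |z|\le\xi\}.
\end{align*}

\begin{lemma}\label{lem:machine}
There are $r$, $K$ and $\delta_0\in(0,1]$, depending only on $\eta$, such that the following holds whenever $0<\|w\|_1\le\delta_0$. Lemma~\ref{lem:passage} applies to $G$, and $G$ maps each $R_j$ into a compact subset of its interior. If $\ell_x(w)\ne0$ and the phase
\[
\varphi_x(w)=\Phi\bigl(\psi(|\ell_x(w)|)\bigr)-\Phi(r)\pmod1
\]
lies in $I_j$, then the orbit of $s_0$ enters $\operatorname{sign}(\ell_x(w))\,R_j$. According to the region entered,
\[
\begin{array}{l|cccc}
&R_1&-R_1&R_2&-R_2\\ \hline
T^\infty_{\theta(w)}(\bar x)_k&<\eta&>1-\eta&>1-\eta&<\eta\\
L_{\theta(w)}(\bar x)-L_0&\le-1&\le-1&\ge1&\ge1
\end{array}
\]
where $L_0$ depends only on $\eta$ and $m$.
\end{lemma}

\begin{proof}
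All estimates are uniform in $m$ and $d$.

\emph{Step 1: the slow passage.} By \eqref{eq:g},
\[
\alpha g_{\beta_*}(\alpha y)=y+\left(\tfrac23\alpha^2-\tfrac12\right)y^3+O(y^5),\qquad\psi(u)=u-\frac{u^3}{3M}+O(u^5).
\]
So the map $G^0(y,z)=(\psi(\alpha g_{\beta_*}(\alpha y)),0)$ equals $(y+y^3+O(y^5),0)$. Choose an absolute constant $C_0$ such that the derivatives of $G^0$ of order at most $7$ are bounded by $C_0-1$. Take $r_0,C_1$ from Lemma~\ref{lem:passage}, and fix $r\le r_0$ with $C_1r^2<\eta/2$. This fixes $a$, $a'$, $\xi$ and $D$ before $K$ is chosen.

For $|z|\le\xi$ we have
\begin{equation}\label{eq:thin}
|3Kz|\le K\eta r^3/4\le K'\eta r^3/2 .
\end{equation}
On $D$, therefore, $|P\cdot s|$ and $|Q\cdot s|$ are at least $K\eta r^3/4$ below their thresholds. It follows that $\Gamma\to0$ in $C^7(D)$ as $K\to\infty$. The feedback term has $C^7(D)$ norm $O(\|w\|_2^2)$. Hence $G\to G^0$ in $C^7(D)$ as $K\to\infty$ and $\delta_0\to0$.

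The off-diagonal entries of the Jacobian of $G$ at $0$ both equal
\[
6K\bigl[K\sech^2(Ka)-K'\sech^2(K'a')\bigr],
\]
which vanishes by \eqref{eq:balance}. Since $g_{\beta_*}'(0)=\alpha^{-2}$, the first diagonal entry is
\begin{equation}\label{eq:lambda}
\lambda=\rho+(1-\rho)+\|w\|_2^2=1+\|w\|_2^2 .
\end{equation}
For large $K$ and small $\delta_0\le r^2$, all hypotheses of Lemma~\ref{lem:passage} now hold, with $\Delta<\eta$. Moreover $|y_0|\le\|w\|_1\le r$.

By oddness we may assume $\ell_x(w)>0$. Lemma~\ref{lem:passage} gives $0<\vartheta<1+\eta$, and $\vartheta$ is within $\eta$ of $\varphi_x$ modulo $1$. For $\varphi_x\in[3\eta,1-3\eta]$ this forces $|\vartheta-\varphi_x|<\eta$. Thus if $\varphi_x\in I_j$, the exit point lies in $E_j$, where
\[
E_1=\{a+\eta r^3\le y\le a'-\eta r^3,\ |z|\le\xi\},\qquad E_2=\{y\ge a'+\eta r^3,\ |z|\le\xi\}\supset R_2 .
\]

\emph{Step 2: capture.} On $E_1$ and $E_2$, by \eqref{eq:thin}, $|P\cdot s|$ and $|Q\cdot s|$ differ from their thresholds by at least $K\eta r^3/4$. On $R_1$ we have $P\cdot s\ge K$ and $Q\cdot s\le-K$, while $a<a'<1/4$. Consequently, up to errors that are uniformly exponentially small in $K$,
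\[
\begin{array}{c|ccc}
s\in&g_{Ka}(P\cdot s)&g_{K'a'}(Q\cdot s)&\Gamma(s)\\ \hline
E_1&2&0&(2K,\ 6K)\\
R_1&2&-2&(2K-2K',\ 12K)\\
E_2&2&2&(2K+2K',\ 0)
\end{array}
\]
Also $|V|\le2\alpha+1<5$. For large $K$ we get $U_2\ge|U_1|+K$ on $E_1\cup R_1$. On $E_2$ we get $K\le U_1\le5K$ and $|U_2|\le\xi/2$. Since $U$ is bounded, the properties of $\psi$ show that $G$ maps $E_j\cup R_j$ into a compact subset of the interior of $R_j$.

\emph{Step 3: the values at the limit.} Let $v,u,s$ denote the limiting values, so that $u=U(s)$ and $v_k=\tanh(Q\cdot s-K'a')$. We have $Q\cdot s\le-K$ on $R_1$ and $Q\cdot s\ge K'/3$ on $R_2$. For large $K$ this gives the first row of the table in the lemma.

For the second row, put $L_0=-\sum_i\beta_i-\Lambda(8K)$. Every unit with nonzero bias starts at $-1$, and the constant in \eqref{eq:F} cancels. Therefore
\[
L_{\theta(w)}(\bar x)-L_0=\Lambda(8K)-\Lambda(u_1)-\Lambda(u_2)+\Lambda(\ell_x(w))-\sum_i\beta_iv_i .
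\]
The last two terms are $O(1)$. Indeed, $\ell_x(w)$ and $\beta_*$ are bounded, and in the pairs with weights $P$ and $Q$ the two values $v_i$ are exponentially close to $1$ and $-1$. By Step 2, $\Lambda(u_1)+\Lambda(u_2)$ is at least $\Lambda(11K)$ on $\pm R_1$ and at most $\Lambda(5K)+1$ on $\pm R_2$. Since $\Lambda'\ge\tanh$ on $[0,\infty)$, the second row follows for large $K$.
\end{proof}

From now on $r$ and $K$ have these values. We set $\varphi_x(w)=0$ wherever it has not been defined.

\begin{lemma}\label{lem:phases}
Let $S\subset[0,1]^d$ be finite. For almost every unit vector $\hat w\in\R^{d+1}$, all $\ell_x(\hat w)$ with $x\in S$ are nonzero and the following holds. If $X>0$ is a random variable with a density, then $(\varphi_x(\delta X\hat w))_{x\in S}$ converges in distribution, as $\delta\downarrow0$, to the uniform distribution on $(\R/\mathbb Z)^S$.
\end{lemma}

\begin{proof}
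Fix $\hat w$ with all $\ell_x(\hat w)\ne0$, and let $w=\sqrt\varepsilon\,\hat w$. The Taylor coefficients of $G$ at $0$ are polynomials in $\varepsilon$. Hence $A=A_0+O(\varepsilon)$ and $\gamma=\gamma_0+O(\varepsilon)$, where $A_0>0$ and $\gamma_0$ do not depend on $\hat w$. By \eqref{eq:lambda}, the three functions
\[
\frac{\ln\lambda}{\varepsilon},\qquad\frac\mu\varepsilon,\qquad\frac{\psi(\ell_x(w))^2}{\varepsilon}
\]
are analytic at $\varepsilon=0$, with values $1$, $1/A_0$ and $\ell_x(\hat w)^2$. In particular $\Phi(r)$ has a finite limit. Substituting in \eqref{eq:Phi}, we obtain, modulo $1$ and as $\varepsilon\downarrow0$,
\begin{equation}\label{eq:phase}
\varphi_x(w)=-\frac{\omega_x}{\varepsilon}-\frac{\gamma_0}{2A_0}\ln\varepsilon+C_x+o(1),\qquad\omega_x=\frac12\ln\left(1+\frac1{A_0\,\ell_x(\hat w)^2}\right),
\end{equation}
with $C_x$ independent of $\varepsilon$.

We claim that the $\omega_x$ are rationally independent for almost every $\hat w$. A relation $\sum_xn_x\omega_x=0$, with integers $n_x$ not all zero, says that the homogeneous rational function
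\[
\prod_{x\in S}\left(1+\frac{\|w\|_2^2}{A_0\,\ell_x(w)^2}\right)^{n_x}
\]
equals $1$ at $\hat w$. The forms $\ell_x$ are distinct and have last coefficient $-1$, so no two are proportional. Choose $x$ with $n_x\ne0$, and approach a nonzero point at which $\ell_x$ is the only form that vanishes. The product tends to $0$ or $\infty$, so it is not identically $1$. Each of the countably many relations therefore holds only on a null set of directions, which proves the claim.

Fix a direction with no relation, and put $\varepsilon=\delta^2X^2$. Let $(n_x)$ be a nonzero integer vector. By \eqref{eq:phase} and dominated convergence,
\[
\Bigl|\mathbb E\,e^{2\pi\mathrm i\sum_xn_x\varphi_x}\Bigr|
=\left|\mathbb E\exp\left(-2\pi\mathrm i\left[\frac{\sum_xn_x\omega_x}{\delta^2X^2}+\frac{\gamma_0\sum_xn_x}{A_0}\ln X\right]\right)\right|+o(1).
\]
The variable $X^{-2}$ has a density, the logarithmic term does not depend on $\delta$, and $\sum_xn_x\omega_x\ne0$. By the Riemann--Lebesgue lemma the right side tends to $0$. Thus all nontrivial Fourier coefficients tend to $0$, which proves the lemma.
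\end{proof}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1/10)$ there is a constant $C_\eta$ with the following property. For all $m\ge2$ and $d\ge1$, the machines $\theta(w)$ with $\|w\|_1\le1$ lie in $\Theta(d+7,m,C_\eta,C_\eta/\sqrt m)$. Let $S\subset[0,1]^d$ be finite, let $f:S\to\{0,1\}$ be arbitrary, and consider the events
\begin{enumerate}
\item[(a)] $\|w\|_1\le1$ and $|T^\infty_{\theta(w)}(\bar x)_k-f(x)|<\eta$ for all $x\in S$;
\item[(b)] $\|w\|_1\le1$ and $(2f(x)-1)\bigl(L_{\theta(w)}(\bar x)-L_0\bigr)\ge1$ for all $x\in S$.
\end{enumerate}
If $w$ has independent $N(0,\delta^2)$ coordinates, each of the two events satisfies
\[
\liminf_{\delta\downarrow0}\ \mathbb P(\text{event})\ \ge\ \left(\tfrac12-5\eta\right)^{|S|}.
\]
Moreover, for almost every direction $\hat w$ and every $f$, each event holds for some positive multiple of $\hat w$.
\end{theorem}

\begin{proof}
The norm bounds follow from Remark~\ref{rem:spin}, because $K$ depends only on $\eta$ and $M\ge m/3$.

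Write $w=\delta X\hat w$, where $\hat w$ is uniform on the sphere and $X$ is an independent variable with a density. Condition on a direction to which Lemma~\ref{lem:phases} applies. This fixes the signs of the $\ell_x(w)$. By the table in Lemma~\ref{lem:machine}, either event then follows from $\|w\|_1\le\delta_0$ together with conditions $\varphi_x(w)\in I_{j(x)}$, for a suitable $j:S\to\{1,2\}$. Both intervals have length $\frac12-5\eta$. By Lemma~\ref{lem:phases}, the conditional probability of these requirements tends to $(\frac12-5\eta)^{|S|}>0$. This proves the last assertion. Fatou's lemma gives the bound after averaging over $\hat w$.
\end{proof}

Taking $S=\{0,1\}^d$ gives every Boolean function of $d$ variables. The constant $\frac12$ cannot be increased, since the $2^{|S|}$ events in (a) are disjoint.

\section{VC Dimension and Rademacher Complexity}

We now show that the second hidden unit is necessary, and that the column norm in Theorem~\ref{thm:main} is optimal up to a constant factor. Let $C=C_{1/20}$, which is an absolute constant.

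\begin{theorem}\label{thm:vc}
Let $k\ge8$.
\begin{enumerate}
\item[(i)] If $m\ge2$, $B\ge C$ and $mW^2\ge C^2$, then
\[
2^{k-7}\le\VC(\mathcal T_\infty)\le2^k .
\]
On the domain $[0,1]^k$ the VC dimension is infinite. This includes $k=8$, $m=2$.
\item[(ii)] If $m=1$, then $\VC(\mathcal T_\infty)\le k+1$ on either domain, for all $B$ and $W$.
\item[(iii)] If $mW^2<16$, then $\VC(\mathcal T_\infty)\le1$ on either domain.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:main}(a), every finite subset of $[0,1]^{k-7}\times\{0\}^7$ is shattered. The upper bound is the size of the binary domain.

(ii) Let $\omega$ be the single column of $\W$, and put $p=\omega^\top x$. One step replaces $p$ by
\[
\sum_i\omega_i\sgm\bigl(b_i+\omega_i\sgm(c+p)\bigr),
\]
which is nondecreasing in $p$. So the limit $p_\infty=\omega^\top T^\infty_\theta(x)$ is a nondecreasing function of $\omega^\top x$. Each coordinate $T_\theta^\infty(x)_i=\sgm(b_i+\omega_i\sgm(c+p_\infty))$ is therefore a monotone function of $\omega^\top x$. Thus $\mathcal T_\infty$ consists of constants and indicators of halfspaces, and its VC dimension is at most $k+1$.

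(iii) The columns of $\W$ have $\ell_1$ norm at most $W$, and its rows have $\ell_1$ norm at most $mW$. Since $\sgm$ is $\frac14$-Lipschitz, $T_\theta$ is $(mW^2/16)$-Lipschitz in $\ell_\infty$. It is a contraction, so $T^\infty_\theta$ is constant.
\end{proof}

The same jump occurs in the Rademacher complexity.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:vc}(i), the maximum over samples of size $n$ satisfies
\[
\frac12\min\left\{1,\sqrt{\frac{2^{k-7}}n}\right\}\le\max_{\mathcal S}\Rad_{\mathcal S}(\mathcal L_\infty)\le(B+mW)\min\left\{1,\sqrt{\frac{2^k}n}\right\}.
\]
For $m=2$ and $B=W=C$ the bounds match up to an absolute constant. For $m=1$, every sample satisfies $\Rad_{\mathcal S}(\mathcal L_\infty)=O\bigl((B+W)\sqrt{k/n}\bigr)$.
\end{corollary}

\begin{proof}
Let $n_x$ be the multiplicity of a point $x$ in the sample, and let $Y_x$ be the sum of its signs $\sigma_i$.

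For the lower bound, take $N=\min(n,2^{k-7})$ points of $\{0,1\}^{k-7}\times\{0\}^7$, each with multiplicity at least $\lfloor n/N\rfloor\ge n/(2N)$. Apply Theorem~\ref{thm:main}(b) with $f(x)=\mathbf 1[Y_x\ge0]$. The term $L_0\sum_i\sigma_i$ has mean zero, so Khintchine's inequality gives
\[
\Rad_{\mathcal S}(\mathcal L_\infty)\ge\frac1n\sum_x\mathbb E|Y_x|\ge\frac1n\sum_x\sqrt{n_x/2}\ge\frac12\sqrt{N/n}.
\]
For the upper bound, $\|\nabla F_\theta\|_1\le B+mW$ implies $|L_\theta|\le B+mW$. Also $\sum_x\mathbb E|Y_x|\le\sum_x\sqrt{n_x}\le\min(n,\sqrt{2^kn})$.

For $m=1$, keep the notation of Theorem~\ref{thm:vc}(ii) and put $\phi(p)=\ln(1+e^{c+p})-\ln(1+e^c)$. Then
\[
L_\theta(x)=\sum_ib_ix_i-\sum_ib_iT^\infty_\theta(x)_i+\phi(\omega^\top x)-\phi(p_\infty).
\]
Each summand is a monotone function of a linear form in $x$, and their supremum norms add up to at most $2(B+W)$. Such a function $h$ with values in $[-1,1]$ equals $\frac12\int_{-1}^1(2\cdot\mathbf 1[h>t]-1)\,dt$, an average of $\pm1$-valued halfspace functions. Since halfspaces have VC dimension at most $k+1$, the standard chaining bound gives them Rademacher complexity $O(\sqrt{k/n})$. Taking convex hulls does not increase this.
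\end{proof}

The CD-1 analysis of \citet{Zhang2015} omits the biases. The VC lower bound survives their removal if we allow a third hidden unit and one large weight.

\begin{corollary}
For $k\ge9$, the converged reconstructions of RBMs with $m=3$, $b=0$, $c=0$ and unrestricted weights have VC dimension at least $2^{k-8}$.
\end{corollary}

\begin{proof}
Let $d=k-8$ and $f:\{0,1\}^d\to\{0,1\}$. Take a machine $(\W,b,c)$ with two hidden units that computes $f$ as in the proof of Theorem~\ref{thm:main}(a), so that all phases lie in $I_1\cup I_2$. Form the machine without biases whose weight matrix is
\[
\begin{pmatrix}\W&b\\c^\top&N\end{pmatrix},
\]
and start the new visible unit at $1$. For large $N$, induction shows that both new units are always at least $\sgm(N/2-\|b\|_1-\|c\|_1)\ge\frac12$. This lower bound tends to $1$ as $N\to\infty$. Hence the two original hidden units start at the same $s_0$ and satisfy $s_{t+1}=G(s_t)+o(1)$, uniformly in $t$.

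Each of the $2^d$ unperturbed orbits enters the interior of its region $\pm R_j$ in finite time, and $G$ maps that region into a compact subset of its interior. For large $N$, the perturbed orbits therefore enter the same regions and stay there. The rounded output is still $f$. Finally, relabel the output unit as unit $k$.
\end{proof}

The same perturbation argument shows that, for $m=2$, each Boolean function is computed on an open set of parameters. Rational weights therefore suffice.

\section{Future Direction}

Our results concern the limit, and they give no upper bound on the number of steps needed to approach it. With two hidden units, the bound of \citet{Karpinski1997} shows that some functions of $d$ variables need $2^{\Omega(d)}$ steps. Is a singly exponential number enough? The constant $C$ produced by our proof is large: at what value of $mW^2$ between $16$ and $C^2$ does the VC dimension become exponential? Finally, the construction relies on the overshoot of a discrete step. Does the continuous-time mean-field flow of a fixed RBM architecture have finite VC dimension on real inputs?

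\end{document}
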